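# Momentum in Split Federated Learning: Exact Rates on Quadratics and Limits of Acceleration with a Sequential Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Split federated learning (SFL) has a parallel variant, SFL-V1, and a sequential variant, SFL-V2, in which one server-side model visits the $K$ clients in turn. We show that momentum separates the two even when all clients hold the same quadratic loss, of condition number $\kappa$, and gradients are exact. In this setting, with a fixed client order and long synchronization periods, we determine the *exact* worst-case rate of SFL-V2. The formula holds for every $K$ and every pair of linear time-invariant optimizers that converge on their own and come to rest without gradients. It has three consequences.

1. If both sides use the same optimizer and $K\ge\kappa\log\kappa$, no choice beats gradient descent by more than a constant factor. SFL-V1 needs only order $\sqrt\kappa$ iterations.
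2. Among pairs that are stable for every number of clients, the optimal complexity is $\Theta\big(\sqrt{\kappa/K}\,\exp(\tfrac12\sqrt{\log^2\kappa+\log^2K})\big)$. At $K=\kappa$ this is $\kappa^{1/\sqrt2}$.
3. With heavy-ball momentum $\beta$ on both sides, the largest stepsize that is stable on all $L$-smooth strongly convex quadratics is $\Theta(((1-\beta)^2+K^{-2})/L)$.

Acceleration can be recovered by tuning the server to $K$. For large $K$, it can also be recovered by using Nesterov momentum and reshuffling the clients at every iteration.

## 1 Introduction

Federated learning trains a model on data that stay with the clients (McMahan et al., 2017). Split learning reduces their load by moving all layers beyond a cut to a server (Gupta and Raskar, 2018). SFL combines the two (Thapa et al., 2022). SFL-V1 keeps one server-side model per client, and SFL-V2 passes a single server-side model around the clients.

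Which variant should be used, and how does the answer depend on $K$ and on the cut? Anonymous (2027) writes SFL-V2 as a masked recursion on a ring and proves an $O(1/\sqrt T)$ bound for SGD whose leading constant grows like $K^2$. Comparing upper bounds cannot show that a variant is really worse. That analysis also leaves out momentum, although SFL experiments often use it or Adam (Anonymous, 2027; Dachille et al., 2024; Yang et al., 2025).

We start from the following observation: **the two halves of an SFL-V2 model run on different clocks, so a client can see the server's oscillations run backwards.** A mode that is multiplied by $z$ at each server step is multiplied by $z^K$ between two steps of one client. If $z^{K+1}=1$, then $z^K=\bar z$. Every optimizer responds to an oscillation with a phase lag. Equal lags cancel in an unsplit model, but under this reversal they add.

**Technical challenges.** The state dimension grows with $K$, and the cut prevents us from diagonalizing the Hessian. We reduce the worst case over all Hessians and cuts to the question of whether a triangle in $\mathbb C$ contains the origin. A second difficulty is that unstable modes involve disagreement among clients, which synchronization erases. A trace formula shows that the instability survives synchronization.

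**Why does phase matter?** Each optimizer has a phase $\theta\in(0,\pi)$, and on its own it needs at least order $\kappa^{\pi/(2\theta)}$ steps. SFL-V2 is stable for all $K$ exactly when the client and server phases satisfy $\theta_c+\theta_s\le\pi$. The two sides therefore share one budget for acceleration.

Our contributions are as follows. The first three concern linear time-invariant optimizers, identical quadratic clients, exact gradients, a fixed order and long synchronization periods.

- **Exact rate (Sec. 4.3).** We give the worst-case rate of SFL-V2 for every $K$. Instances with one parameter on each side of the cut already determine it.
- **Limits of acceleration (Sec. 4.4).** A common optimizer needs $\Omega(\min\{\kappa,K/\log\kappa\})$ iterations. For pairs that are stable for all $K$, we prove upper and lower bounds that match up to an absolute constant.
- **Heavy-ball momentum (Sec. 4.5).** We find the exact stability threshold. With the best common tuning, SFL-V2 is slower than SFL-V1 by a factor $\Theta(\min\{K,\sqrt\kappa\})$. A server stepsize of order $1/(K^2L)$, with suitable momentum, removes the gap.
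- **Other losses and orders (Sec. 4.6).** Phases below $\pi/2$ give contraction for all smooth strongly convex losses, orders and periods. On identical quadratics with large $K$, reshuffling restores acceleration for Nesterov's method.

Sec. 2 discusses earlier work and Sec. 3 sets up the algorithms. Sec. 4 states the results, Sec. 5 evaluates them for standard tunings, and Sec. 6 lists limitations. The proofs are in the appendix.

## 2 Related Work

**Theory for SL and SFL.** Li and Lyu (2023) analyze sequential training. Han et al. (2024) and Anonymous (2027) prove upper bounds for both SFL variants with SGD. Dachille et al. (2024) show that SFL-V1 does not depend on the cut. Yang et al. (2025) analyze a parallel variant that fuses server-side momentum buffers. These works allow more general losses than our exact formula does. We know of no earlier stability threshold or acceleration lower bound for SFL-V2 with momentum.

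Table 1: Convergence results for SFL.

| Work | Optimizer | Losses | Result | SFL-V1 versus SFL-V2 |
|---|---|---|---|---|
| Han et al. (2024) | SGD | smooth, stochastic | upper bounds | separate bounds |
| Yang et al. (2025) | fused momentum | strongly convex, stochastic | upper bound | parallel server only |
| Anonymous (2027) | SGD | compositional, stochastic | upper bounds | $K^2$ in the V2 bound |
| This work | linear time-invariant | quadratic | exact rate for long periods | proved separation |

**Optimizers as feedback systems.** We use the transfer-function view of Lessard et al. (2016). Ugrinovskii et al. (2023) and Wu et al. (2024) derive the $\sqrt\kappa$ limit for unsplit quadratics from gain-margin theory. Our function $P$ is the Möbius transform used in that theory.

Several other tools come from control. The sufficiency half of our criterion is a small-phase argument (Chen et al., 2024). Lemma 4.3 uses Bode's gain–phase relation (Bode, 1945), and our optimal methods use the pole–zero ladders of Oustaloup et al. (2000). Treating $z$ and $z^K$ as independent resembles delay-independent stability analysis (Chen and Latchman, 1995). Resonance between two clocks is also known for multiple-time-step integrators (Biesiadecki and Skeel, 1993).

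**Fragility of momentum.** Known failures of acceleration rely on nonquadratic losses (Goujaud et al., 2023), sector-bounded gradients (Lessard and Seiler, 2020), or losses that change between steps (Kidambi et al., 2018; Assran and Rabbat, 2020). Our lower bounds use one fixed quadratic, so the protocol is the only source of the failure.

## 3 Formulation

### 3.1 Linear Optimizers

A cut divides the parameters as $x=(x_c,x_s)\in\mathbb R^{n_c}\times\mathbb R^{n_s}$. A *linear optimizer* keeps a state $u\in\mathbb R^m$ for each coordinate. It outputs the weight $\mathsf Cu$, receives the partial derivative $g$, and updates
$$u^+=\mathsf Au-\mathsf Bg .$$
Its transfer function is $G(z)=\mathsf C(zI-\mathsf A)^{-1}\mathsf B$, and we take the realization to be minimal. With stepsize $\eta$ and momentum $\beta\in[0,1)$, the methods of Polyak (1964) and Nesterov (1983) have
$$G_{\rm HB}=\frac{\eta z}{(z-1)(z-\beta)},\qquad G_{\rm Nes}=\frac{\eta((1+\beta)z-\beta)}{(z-1)(z-\beta)} .$$
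Setting $\beta=0$ gives gradient descent. The two sides may use different optimizers, marked by subscripts $c$ and $s$. If they use the same one, we call it *common*.

### 3.2 Algorithmic Formulation of Two SFL Variants

In a *visit*, a client and a server-side model evaluate the gradient of that client's loss at their current weights. Each then takes one optimizer step.

**SFL-V1.** In each iteration, every client has a visit with its own server-side copy. All states are averaged every $p$ iterations.

**SFL-V2.** In each iteration, the single server-side model visits clients $1,\dots,K$ in order. The client states, including momentum buffers, are averaged every $p$ iterations. For gradient descent this is Algorithm 2 of Anonymous (2027).

A *round* consists of $p$ iterations followed by averaging.

## 4 Convergence Analysis

### 4.1 Assumptions

Fix $0<\mu<L$, let $\kappa=L/\mu$, and write $\operatorname{spr}$ for the spectral radius.

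**Assumption 4.1 (Losses).** Every client has the loss $\frac12x^\top Hx$ with $\mu I\preceq H\preceq LI$, and gradients are exact.

**Assumption 4.2 (Optimizers).** For each optimizer, $G$ has a simple pole at $1$ and no other pole in $|z|\ge1$. Its *standalone rate* satisfies
$$\rho:=\max_{\lambda\in[\mu,L]}\operatorname{spr}(\mathsf A-\lambda\mathsf{BC})<1 .$$

The pole condition says that the optimizer comes to rest when gradients vanish, and that it can rest at any weight. Heavy ball satisfies Assumption 4.2 exactly when $0<\eta L<2(1+\beta)$. Both assumptions are in force unless stated otherwise.

Let $\Phi_p$ be the linear map that one round of SFL-V2 applies to a synchronized state. The worst-case rate per iteration for long periods is
$$R_K:=\sup_{n_c,n_s,H}\ \limsup_{p\to\infty}\ \operatorname{spr}(\Phi_p)^{1/p}. \tag{1}$$
We call SFL-V2 *stable* if $R_K\le1$. If $R_K>1$, it diverges on some quadratic for infinitely many $p$, from almost every synchronized initial state. A pair of optimizers is *scalable* if it is stable for every $K$.

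The *complexity* of a rate $r<1$ is $N(r)=(1+r)/(1-r)$, and $N(r)=\infty$ for $r\ge1$. Up to constants, it counts the iterations needed to reduce the error by a fixed factor.

The central object is
$$P(z)=\frac{1+LG(z)}{1+\mu G(z)},\qquad P(\infty)=1,\quad P(1)=\kappa .$$

**Lemma 4.3 (Speed requires phase).** *On $|z|>\rho$, the function $P$ is holomorphic and avoids $(-\infty,0]$, so $\arg P\in(-\pi,\pi)$. The function $\alpha\mapsto\arg P(e^{i\alpha})$ is odd and $N(\rho)$-Lipschitz. The phase $\theta:=\max_{|z|=1}|\arg P(z)|$ satisfies*
$$\log\kappa\le2+\frac{2\theta}{\pi}\log N(\rho). \tag{2}$$

The proof is in Appendix B.

### 4.2 Convergence for SFL-V1

**Proposition 4.4.** *With a common optimizer, SFL-V1 has worst-case rate $\rho$ for every $K$, $p$ and cut.*

Indeed, all copies stay equal, so SFL-V1 is the unsplit method and we can diagonalize $H$. Polyak's tuning gives complexity $\sqrt\kappa$.

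### 4.3 Convergence for SFL-V2

**Theorem 4.5 (Exact rate).** *Let $r_0=\max\{\rho_c,\rho_s^K\}$ and*
$$\Omega_K=\big\{z:\ |z|^K>r_0,\ \ |\arg P_c(z^K)-\arg P_s(z)|>\pi\big\}.$$
*Then, with $\sup\emptyset=0$,*
$$R_K=\max\Big\{r_0,\ \sup_{z\in\Omega_K}|z|^K\Big\}. \tag{3}$$
*The supremum in (1) is unchanged if we require $n_c=n_s=1$.*

**Corollary 4.6 (Phase criterion).** *For $r>r_0$, we have $R_K\le r$ if and only if $\Omega_K$ misses the circle $|z|^K=r$. Stability with $K$ clients implies*
$$\theta_c+\theta_s\le\pi\big(1+N(\rho_s)/K\big). \tag{4}$$
*A pair is scalable if and only if $\theta_c+\theta_s\le\pi$.*

The proofs are in Appendix C.

**Comparison with SFL-V1:** The term $r_0$ is the rate of the two halves when they do not interact. The second term in (3) is caused by the ring.

It is absent for gradient descent with $\eta=2/(L+\mu)$. There $P=(z+\rho)/(z-\rho)$ has positive real part, so $\Omega_K$ is empty and $N(R_K)=\kappa$ for every $K$.

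**Client order:** Identical clients are interchangeable after averaging. Drawing a new order once per round therefore changes nothing.

### 4.4 Limits of Acceleration

**Theorem 4.7 (Common optimizers).** *Every common optimizer, with any number of buffers and even if tuned to $K$, satisfies*
$$N(R_K)\ge\min\{e^{-3}\kappa,\ K/\log\kappa\}.$$

For $K\ge\kappa\log\kappa$, gradient descent is thus optimal among common optimizers up to the factor $e^3$. Different optimizers can do better. The server takes $K$ steps per iteration, so it can give up some phase to the clients.

**Theorem 4.8 (Optimal scalable pairs).** *Let $\kappa\ge e^3$, $K\ge1$, and*
$$N^*=\sqrt{\kappa/K}\,\exp\Big(\tfrac12\sqrt{\log^2\kappa+\log^2K}\Big).$$

*(a) Every scalable pair satisfies*
$$\frac1{\log N(\rho_c)}+\frac1{\log N(\rho_s)}\le\frac2{\log\kappa-2}\qquad\text{and}\qquad N(R_K)\ge e^{-2}N^*. \tag{5}$$

*(b) An explicit scalable pair with $O(\log\kappa\cdot\log(K\kappa))$ states per coordinate has $N(R_{K'})\le150N^*$ for every $K'\ge K$. The same bound holds when the clients have different quadratics with Hessians between $\mu I$ and $LI$. Convergence is then to the fixed point of the round map.*

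The proofs are in Appendix D.

**A shared budget:** Suppose the standalone complexities are $\kappa^{\alpha_c}$ and $\kappa^{\alpha_s}$. As $\kappa\to\infty$, (5) becomes $1/\alpha_c+1/\alpha_s\le2$. A fully accelerated method has exponent $1/2$, so it has no scalable partner whose complexity is polynomial in $\kappa$.

**Number of clients:** If $K=\kappa^\gamma$, the optimal exponent is $(1-\gamma+\sqrt{1+\gamma^2})/2$. It decreases from $1$ to $1/2$ and equals $1/\sqrt2$ at $\gamma=1$.

### 4.5 Heavy-Ball Momentum

For $K\ge2$, define
$$\mathcal A_K=\{(a,b)\in(0,\pi/2)^2:Ka+b\in\pi\mathbb Z\},\qquad c_K=\inf_{\mathcal A_K}\,[1-\cos a\cos b\cos(a-b)].$$

**Theorem 4.9 (Heavy ball).**

*(a) Let $K\ge2$. A common heavy-ball optimizer with $0<\beta<1$ is stable for all $\mu\in(0,L)$ if and only if*
$$\eta L\le\frac{2(1-\beta)^2+8\beta c_K}{1+\beta}. \tag{6}$$
*Moreover, $\frac34\sin^2\frac\pi{K+1}\le c_K\le\sin^2\frac\pi{K+1}$.*

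*(b) For $\kappa\ge16$, the best common heavy-ball tuning satisfies*
$$\tfrac1{16}\min\{K\sqrt\kappa,\kappa\}\le\inf_{\eta,\beta}N(R_K)\le8\min\{K\sqrt\kappa,\kappa\}.$$

*(c) The following separate tunings give $N(R_K)\le8\sqrt\kappa$:*
$$\eta_c=\frac1{4L},\quad\sqrt{\beta_c}=1-\frac1{2\sqrt\kappa},\qquad\eta_s=\frac{\eta_c}{K^2},\quad\sqrt{\beta_s}=1-\frac1{2K\sqrt\kappa}.$$

Part (c) is consistent with Theorem 4.8 because this pair is tuned to $K$ and need not stay stable when more clients join.

**Cut-layer impact:** The restriction $\eta L=O((1-\beta)^2)$ for large $K$ is not confined to special Hessians or cuts.

**Proposition 4.10.** *Fix $H$ and any cut with off-diagonal block $H_{cs}\ne0$. There is a constant $C$, depending on both, with the following property. If a common heavy-ball optimizer has $\beta>0$ and $\eta L\ge C(1-\beta)^2$, then for all sufficiently large $K$ the iteration map between synchronizations has spectral radius above $1$.*

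The proofs are in Appendix E.

### 4.6 Other Losses and Client Orders

The next result is the classical circle criterion, applied along the ring. It does not use Assumption 4.1.

**Proposition 4.11.** *Let $\theta_c,\theta_s<\pi/2$. Each visit may use any $\mu$-strongly convex $L$-smooth loss, and each iteration may use any order. Then the difference between two runs with the same losses and orders contracts at every iteration in a quadratic norm. The contraction factor is independent of $K$, $p$ and the cut.*

For a common optimizer, $\pi/2$ is therefore a sharp boundary. Below it, SFL-V2 contracts on all these heterogeneous and time-varying problems. Above it, for every sufficiently large $K$, SFL-V2 is unstable on a two-parameter quadratic shared by all clients.

**Theorem 4.12 (Reshuffling).** *Let Assumption 4.1 hold with $\kappa\ge16$. Let every iteration use an independent uniformly random order.*

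*(a) Use Nesterov's method on both sides, with $\eta=1/(4L)$ and $\beta=1-\kappa^{-1/2}$. For each $H$, all sufficiently large $K$ and every $p$, the mean-square error after $t$ iterations is $O((1-c/\sqrt\kappa)^{2t})$. Here $c>0$ is an absolute constant.*

*(b) Use heavy ball on both sides, with $\eta L\ge6(1-\beta)$. There is a two-parameter quadratic on which, for all sufficiently large $K$, the second-moment map between synchronizations has spectral radius above $1$.*

The proofs are in Appendix F. Together with Theorem 4.7, part (a) separates fixed from reshuffled order for common optimizers and large $K$. Fixed order needs $\Omega(\kappa)$ iterations, while reshuffling achieves $O(\sqrt\kappa)$.

**Summary of implications.** A momentum tuning that works for SFL-V1 may be unstable for SFL-V2. Within the scope of our theorems, there are three remedies:

- keep the total phase at most $\pi$;
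- slow the server according to $K$;
- reshuffle at every iteration and use Nesterov momentum.

## 5 Numerical Examples

The values below are evaluations of our formulas. We ran no training experiments.

**Impact of the number of clients.** For $\beta=0.9$, SFL-V1 converges whenever $\eta L<3.8$. Theorem 4.9(a) places the SFL-V2 threshold in the following ranges.

| $K$ | 2 | 5 | 10 | 50 | $\to\infty$ |
|---|---|---|---|---|---|
| Largest stable $\eta L$ | 2.14–2.86 | 0.72–0.96 | 0.23–0.32 | 0.021–0.025 | 0.0105 |

The ratio between the two thresholds tends to $((1+\beta)/(1-\beta))^2=361$.

**Polyak's tuning.** Here $P=((z+\rho)/(z-\rho))^2$ with $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Thus $|\arg P(i)|=4\arctan\rho$. Since $i^3=\bar i$, SFL-V2 with three clients is unstable whenever $\kappa>3+2\sqrt2$.

**Nesterov's tuning.** For $\eta=1/L$ and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, we have $P=z^2/(z-\rho)^2$ with $\rho=1-\kappa^{-1/2}$. Hence
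$$|\arg P(e^{i\alpha})|=2\arctan\frac{\rho|\sin\alpha|}{1-\rho\cos\alpha}.$$
Take $z=e^{7\pi i/12}$, so that $z^3=e^{-\pi i/4}$. For $\rho\ge0.9$, the two fractions exceed $0.70$ and $1.74$. Their product exceeds $1$, so the two angles sum to more than $\pi$. Three clients therefore suffice for instability whenever $\kappa\ge100$.

## 6 Discussion and Conclusion

A sequential server restricts which optimizers can be used, even without heterogeneity or noise. On quadratics with a fixed order and long periods, one comparison of phases gives the exact rate. The same comparison yields the optimal division of acceleration between clients and server.

**Limitation 1 (synchronization period).** The rate $R_K$ describes long periods. Instability means divergence for infinitely many $p$, and we do not bound the first such $p$. The upper bounds on $R_K$ likewise apply only for sufficiently large $p$.

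**Limitation 2 (losses and optimizers).** Our lower bounds extend to every problem class that contains identical quadratics. The accelerated upper bounds are proved only for quadratics. Time-varying schedules and adaptive methods such as Adam are not covered.

## A Organization of the Appendix

- Appendix B proves Lemma 4.3.
- Appendix C proves Theorem 4.5 and Corollary 4.6.
- Appendix D proves Theorems 4.7 and 4.8.
- Appendix E proves Theorem 4.9 and Proposition 4.10.
- Appendix F proves Proposition 4.11 and Theorem 4.12.

## B Proof of Lemma 4.3

Let
$$d_\lambda(z)=\det(zI-\mathsf A+\lambda\mathsf{BC})=\det(zI-\mathsf A)(1+\lambda G(z)).$$
This polynomial is affine in $\lambda$, and $P=d_L/d_\mu$. For $t\ge0$ we have $d_L+td_\mu=(1+t)d_\lambda$ with some $\lambda\in[\mu,L]$. No such $d_\lambda$ vanishes on $|z|>\rho$. Hence $P$ has no pole there and never equals $-t$.

The function $f(q)=\log P(\rho/q)$ maps the unit disc into the strip $|\operatorname{Im}f|<\pi$. So $\tanh(f/4)$ maps the disc into itself, and the Schwarz–Pick lemma gives $|f'(q)|\le4/(1-|q|^2)$. Therefore $\varphi(\alpha)=\arg P(e^{i\alpha})$ satisfies
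$$|\varphi'|\le\frac{4\rho}{1-\rho^2}\le N(\rho)=:N .$$
It is odd because $P$ has real coefficients.

Write $\log P=\sum_{n\ge1}f_nz^{-n}$, where the $f_n$ are real and decay exponentially. Then $\varphi(\alpha)=-\sum f_n\sin n\alpha$. Since $\int_0^\pi\sin(n\alpha)\cot(\alpha/2)\,d\alpha=\pi$,
$$\log\kappa=\sum_nf_n=-\frac1\pi\int_0^\pi\varphi(\alpha)\cot\frac\alpha2\,d\alpha\le\frac2\pi\int_0^\pi\min\{\theta,N\alpha\}\frac{d\alpha}\alpha=\frac{2\theta}\pi\Big(1+\log\frac{\pi N}\theta\Big).$$
Finally, $y(1+\log(1/y))\le1$ for $y=\theta/\pi$. This gives (2). ∎

## C Proof of Theorem 4.5 and Corollary 4.6

Steps 1 and 2 locate the modes of the ring. Steps 3 and 4 construct a hard instance and show that averaging does not remove its mode.

**Preliminaries.** Number the visits $n=0,1,\dots$. Let $u_n$ and $v_n$ be the client and server states entering visit $n$. Between synchronizations,
$$(u_{n+K},v_{n+1})=W(u_n,v_n),\qquad W=\mathbf A-\mathbf BH\mathbf C .$$
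The bold matrices are block diagonal, with one copy of the relevant optimizer per coordinate.

Let $S$ advance $(u_n,\dots,u_{n+K-1},v_n)$ by one visit. Let $J(u,v)=(u,\dots,u,v)$, and let $\Pi$ return the mean client state and the server state. Then $\Phi_p=\Pi S^{pK}J$.

Put $\chi(w,z)=\det(\operatorname{diag}(wI,zI)-W)$, and write $H=\mu I+(L-\mu)E$ with $0\preceq E\preceq I$. We have $(L-\mu)G/(1+\mu G)=P-1$. For $|w|>\rho_c$ and $|z|>\rho_s$, the matrix determinant lemma therefore gives
$$\chi(w,z)=d_{c,\mu}(w)^{n_c}\,d_{s,\mu}(z)^{n_s}\det(I-E+\mathcal PE),\qquad\mathcal P=\operatorname{diag}(P_c(w)I,P_s(z)I). \tag{7}$$
The first two factors do not vanish there.

We also use a fact from plane geometry. Let $P_c,P_s\notin(-\infty,0]$.

- If $|\arg P_c-\arg P_s|<\pi$, then $1,P_c,P_s$ lie in an open half-plane whose boundary passes through $0$.
- If $|\arg P_c-\arg P_s|>\pi$, all three angular gaps are below $\pi$. So $0$ is interior to the triangle with these vertices.

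**Step 1: the resolvent.** Let $q_j=1+z+\dots+z^{j-1}$. The equation $(zI-S)(X_0,\dots,X_{K-1},Y)=J(u,v)$ is equivalent to
$$X_j=z^jX_0-q_ju,\qquad\big(\operatorname{diag}(z^KI,zI)-W\big)(X_0,Y)=(q_Ku,v).$$
Taking $(u,v)=0$ shows that the eigenvalues of $S$ are the zeros of $\chi(z^K,z)$.

The mean of the $X_j$ is $q_KX_0/K$ plus a polynomial multiple of $u$. By Jacobi's formula, the two diagonal blocks of $(\operatorname{diag}(wI,zI)-W)^{-1}$ have traces $\partial_w\chi/\chi$ and $\partial_z\chi/\chi$. Therefore
$$\sum_{n\ge0}\operatorname{tr}(\Pi S^nJ)\,z^{-n-1}=\frac{K^{-1}q_K^2\,\partial_w\chi+\partial_z\chi}{\chi}\bigg|_{w=z^K}+\text{a polynomial}. \tag{8}$$

**Step 2: the upper bound.** Let $z$ be an eigenvalue of $S$ with $|z|^K>r_0$. By (7), $(I-E)y+\mathcal PEy=0$ for some $y\ne0$. The vector $e=Ey$ is then nonzero. Multiplying by $e^*$ gives
$$y^*E(I-E)y+P_c(z^K)\|e_c\|^2+P_s(z)\|e_s\|^2=0 .$$
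The first term is nonnegative. So $0$ lies in the triangle, and $\Delta(z):=\arg P_c(z^K)-\arg P_s(z)$ satisfies $|\Delta(z)|\ge\pi$.

The function $\Delta$ is harmonic on $|z|^K>r_0$ and vanishes at infinity. By the maximum principle, $z$ lies in the closure of $\Omega_K$. Hence $\operatorname{spr}(S^K)$ is at most the right side of (3). Since $\operatorname{spr}(\Phi_p)\le\|\Pi\|\,\|S^{pK}\|\,\|J\|$, Gelfand's formula gives the same bound for $R_K$.

**Step 3: hard instances.** Take $n_c=n_s=1$. For diagonal $H$ the two halves evolve independently, which gives $R_K\ge r_0$.

Now let $z_0\in\Omega_K$. There are unique positive $t_0,t_c,t_s$, with sum $1$ and continuous in $z_0$, such that
$$\psi(z):=t_0+t_cP_c(z^K)+t_sP_s(z)$$
vanishes at $z_0$. Choose $E=ee^\top$ with $e=(\sqrt{t_c},\sqrt{t_s})$. Then $0\preceq E\preceq I$, and the last determinant in (7), at $w=z^K$, equals $\psi(z)$. Up to a function holomorphic on $|z|^K>r_0$, the right side of (8) is
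$$\frac{K^{-1}q_K(z)^2\,t_cP_c'(z^K)+t_sP_s'(z)}{\psi(z)}. \tag{9}$$

**Step 4: the mode survives averaging.** We claim that a dense set of points $z_0\in\Omega_K$ has both of the following properties.

(i) The numerator of (9) is nonzero at $z_0$.

(ii) $P_s(\xi z_0)\ne P_s(z_0)$ for every $K$-th root of unity $\xi\ne1$.

On the unit circle, $P_s=\kappa$ only at the pole $1$ of $G_s$. So $P_s(\xi z)-P_s(z)$ is a nonzero rational function, and (ii) fails at only finitely many points.

Property (i) is an open condition. Suppose it fails throughout a disc. On that disc, the rational function $KP_s'(z)/(q_K(z)^2P_c'(z^K))$ equals the real number $-t_c/t_s$. It is therefore a constant $-\tau<0$. Next, $\tau P_c(z^K)+P_s(z)=-t_0/t_s$ is real and negative on the disc, so it is a negative constant. But its value at infinity is $\tau+1>0$. This contradiction proves the claim.

Fix such a $z_0$. For large $n$, the coefficient $\operatorname{tr}(\Pi S^nJ)$ equals $\sum_jQ_j(n)z_j^n$. The sum runs over the nonzero poles of (8), and the $Q_j$ are nonzero polynomials. By (i), $z_0$ is a pole. By (ii), no other pole has the same $K$-th power.

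Setting $n=pK$, we see that $(z_0^K)^p$ occurs in $\operatorname{tr}\Phi_p$ with a nonzero polynomial coefficient. Hence $\limsup_p|\operatorname{tr}\Phi_p|^{1/p}\ge|z_0|^K$. The dimension of $\Phi_p$ is fixed, so the same bound holds for its spectral radius. Density completes the proof of (3). ∎

**Proof of Corollary 4.6.** The set $\Omega_K$ is open, so $R_K>r$ if it meets the circle $|z|^K=r$. If it misses that circle, the maximum principle gives $|\Delta|\le\pi$ outside the circle, and $R_K\le r$. Taking $r=1$ shows that $\theta_c+\theta_s\le\pi$ implies scalability.

By oddness, there are unit complex numbers $w$ and $z_*$ with $\arg P_c(w)=\theta_c$ and $\arg P_s(z_*)=-\theta_s$. Some $K$-th root $z$ of $w$ lies within angle $\pi/K$ of $z_*$. Lemma 4.3 gives
$$\Delta(z)\ge\theta_c+\theta_s-\pi N(\rho_s)/K .$$
This proves (4). Letting $K\to\infty$ shows that scalability implies $\theta_c+\theta_s\le\pi$. ∎

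## D Proof of Theorems 4.7 and 4.8

### D.1 Lower bounds

**Theorem 4.7.** Suppose the bound fails. Then $R_K<1$, and $N=N(\rho)\le N(R_K)$ is below both $e^{-3}\kappa$ and $K/\log\kappa$. By (4) and (2),
$$\log\kappa\le2+(1+N/K)\log N\le3+\log N<\log\kappa,$$
a contradiction. ∎

**Theorem 4.8(a).** Put $\Lambda=\log\kappa$ and $k=\log K$. For $y>0$, the positive solution $\ell$ of $1/\ell+1/(\ell+k)=2/y$ is
$$\ell(y)=\tfrac12\big(y-k+\sqrt{y^2+k^2}\big).$$
This function is $1$-Lipschitz and at least $y/2$. Also $N^*=e^{\ell(\Lambda)}$.

Inequality (2) says that $2\theta/\pi\ge(\Lambda-2)/\log N(\rho)$. Adding this for the two sides and using $\theta_c+\theta_s\le\pi$ gives the first part of (5).

For the second part we may assume $R_K<1$. We have $N(r)=\coth(\frac12\log\frac1r)$, so concavity of $\tanh$ gives $N(r)\le KN(r^K)$. Since $R_K\ge r_0$, it follows that $N(\rho_c)\le N(R_K)$ and $N(\rho_s)\le KN(R_K)$. Thus
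$$\log N(R_K)\ge\ell(\Lambda-2)\ge\ell(\Lambda)-2.\qquad∎$$

### D.2 An optimizer with prescribed phase

**Lemma D.1.** *Let $\Lambda=\log\kappa\ge3$ and $n\ge4+(\Lambda+1)/2$, and define $r$ by $N(r)=e^n$. Some optimizer with at most $\lceil n\Lambda\rceil$ states satisfies Assumption 4.2, has $\rho\le r$, and obeys*
$$|\arg P(z)|<\frac\pi2\cdot\frac{\Lambda+1}{n-4}\qquad(|z|>r).$$

*Proof.* Let $m=\lceil n\Lambda\rceil$ and $\epsilon=n/m\le1/\Lambda$. The map $\sigma=(z+r)/(z-r)$ sends $|z|>r$ onto the right half-plane, with $\infty\mapsto1$ and $1\mapsto e^n$. For $\gamma\in[0,2]$, set
$$P=\prod_{j=1}^m\frac{\sigma+e^{j\epsilon}}{\sigma+e^{(j+\gamma)\epsilon}}\cdot\frac{1+e^{(j+\gamma)\epsilon}}{1+e^{j\epsilon}} .$$
Then $P=1$ at $z=\infty$, and a branch of its logarithm is
$$\log P=\int_0^{\gamma\epsilon}\sum_{j=1}^m\Big[\frac{e^{j\epsilon+y}}{1+e^{j\epsilon+y}}-\frac{e^{j\epsilon+y}}{\sigma+e^{j\epsilon+y}}\Big]dy. \tag{10}$$

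*Gain.* At $\sigma=e^n$, the bracket is at least $1-e^{-j\epsilon}-e^{(j+2)\epsilon-n}$. Summing the geometric series gives
$$\log P\ge\gamma(n-1-e^{3\epsilon})\ge\gamma(n-4).$$
By continuity, some $\gamma\in(0,\Lambda/(n-4)]$ gives $P=\kappa$ at $z=1$. Fix this $\gamma$.

*Phase.* At $\sigma=ie^t$, the bracket has imaginary part $\frac12\operatorname{sech}(j\epsilon+y-t)$. The function $\frac12\operatorname{sech}$ is unimodal, with integral $\pi/2$ and maximum $1/2$. Its sum over a grid of spacing $\epsilon$ is therefore at most $(\pi+\epsilon)/(2\epsilon)$. By symmetry and the maximum principle, throughout the half-plane,
$$|\operatorname{Im}\log P|\le\frac{\gamma(\pi+\epsilon)}2<\frac\pi2\cdot\frac{\Lambda+1}{n-4}\le\pi .$$

*Realization.* By (10), $\operatorname{Im}\log P$ has the sign of $\operatorname{Im}\sigma$. Also, $\log P$ has positive derivative for $\sigma>0$. So $z=1$ is the only solution of $P=\kappa$ in $|z|>r$, and it is simple.

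It follows that $G=(P-1)/(L-\mu P)$ has the required poles. It is real, strictly proper and of degree at most $m$. In a minimal realization, $d_\mu$ and $d_L$ are coprime. At any zero of $d_\lambda$ with $\lambda\in[\mu,L]$, the function $P$ is therefore infinite or lies in $(-\infty,0]$. No such point lies in $|z|>r$, so $\rho\le r$. ∎

### D.3 Proof of Theorem 4.8(b)

Let $n=4+\ell(\Lambda+1)$. Apply Lemma D.1 with $n$ for the clients and with $n+k$ for the server, and call the radii $r_c$ and $r_s$. The two phase bounds sum to $\pi$, and the server's is at most $\pi/2$. By Theorem 4.5,
$$R_{K'}\le\max\{r_c,r_s^{K'}\}<1\qquad\text{for every }K'.$$
Since $1/y\le\coth y\le1+1/y$, for $K'\ge K$ we obtain $R_{K'}\le\exp(-2e^{-n})$ and
$$N(R_{K'})\le1+e^n\le1+e^5N^*\le150N^*.$$

Now let visit $j$ have Hessian $H_j$, with period $K'$. Suppose the linear part of one iteration has an eigenvalue $w$ with $|w|>\max\{r_c,r_s^{K'}\}$. Along the corresponding trajectory, let $x_j$ be the weights at visit $j$. Put $e_j=(H_j-\mu I)x_j$ and $f_j=(LI-H_j)x_j$, so that $e_j^*f_j\ge0$.

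Each of these sequences is a combination of the modes $z^j$ with $z^{K'}=w$. The optimizer equations give $\hat f(z)=-\mathcal P\hat e(z)$ for the coefficients. Parseval's identity yields
$$\frac1{K'}\sum_{j<K'}|w|^{-2j/K'}e_j^*f_j+\sum_{z^{K'}=w}\Big(P_c(w)\|\hat e_c(z)\|^2+P_s(z)\|\hat e_s(z)\|^2\Big)=0 .$$
The arguments of $1$, $P_c(w)$ and all the $P_s(z)$ differ pairwise by less than $\pi$. Hence $e_j=0$ for all $j$. Both sides then evolve by their own matrices $\mathsf A-\mu\mathsf{BC}$, which contradicts the size of $w$. The rate bound follows as in Step 2 of Appendix C. ∎

## E Proof of Theorem 4.9 and Proposition 4.10

**Preliminaries.** Put $\phi_\beta(z)=1+\beta-z-\beta/z$ and $h=\eta L$. For heavy ball,
$$P=\frac{\phi_\beta-h}{\phi_\beta-h/\kappa}.$$
So $|\arg P|$ is the angle that the segment $[h/\kappa,h]$ subtends at $\phi_\beta(z)$.

For $|z|>\sqrt\beta$, the sign of $\arg P$ is opposite to that of $\operatorname{Im}z$. Up to conjugation, every point of $\Omega_K$ therefore has $\arg z=2a$ and $\arg z^K=-2b$ with $(a,b)\in\mathcal A_K$. A point of this form with $|z|^K>r_0$ lies in $\Omega_K$ exactly when the cotangents of its two angles have a negative sum.

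At $\phi=\phi_\beta(e^{\pm2ia})$, we have
$$\operatorname{Re}\phi=2(1+\beta)\sin^2a,\qquad|\operatorname{Im}\phi|=(1-\beta)\sin2a,\qquad(\operatorname{Im}\phi)^2\le2(1-\beta)^2\operatorname{Re}\phi. \tag{11}$$
The angle subtended there by $[0,h]$ has cotangent
$$\frac{|\phi|^2-h\operatorname{Re}\phi}{h|\operatorname{Im}\phi|}=\frac{\tan a}{1-\beta}\Big[\frac{2(1-\beta)^2+8\beta\sin^2a}h-(1+\beta)\Big]. \tag{12}$$

**Part (a).** As $\mu\downarrow0$, each angle increases to the one subtended by $[0,h]$. By Corollary 4.6, stability for all $\mu$ means that the values of (12) at $a$ and at $b$ have a nonnegative sum throughout $\mathcal A_K$. This is (6), because
$$\frac{\tan a\sin^2a+\tan b\sin^2b}{\tan a+\tan b}=1-\cos a\cos b\cos(a-b).$$

Taking $a=b=\pi/(K+1)$ gives the upper bound on $c_K$. For the lower bound, use $\cos b\cos(a-b)\le(1+\cos a)/2$ and
$$1-\tfrac12\cos a\,(1+\cos a)=\tfrac34\sin^2a+\tfrac14(1-\cos a)^2 .$$
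The same holds with $a$ and $b$ exchanged. Finally, $Ka+b\ge\pi$ forces $\max\{a,b\}\ge\pi/(K+1)$.

**Lower bound in (b).** Suppose $h>\max\{8(1-\beta)^2,80/K^2\}$. Since $h<4$, this requires $K\ge5$. The points $z_j=e^{2\pi ij/(K+1)}$ satisfy $z_j^K=\bar z_j$. Hence $z_j\in\Omega_K$ whenever $\operatorname{Re}P(z_j)<0$.

Let $y_j=\operatorname{Re}\phi_\beta(z_j)$ for $1\le j\le\lfloor(K+1)/2\rfloor$. By (11), $y_1<40/K^2<h/2$, the last $y_j$ exceeds $h/2$, and $y_{j+1}\le4y_j$. So some $y=y_j$ lies in $(h/8,h/2]$. At that point $\operatorname{Re}P$ has the sign of
$$(y-h)(y-h/\kappa)+(\operatorname{Im}\phi)^2\le-hy/4+2(1-\beta)^2y<0 .$$
Thus stability requires $h\le8(1-\beta)^2$ or $h\le80/K^2$.

At curvature $\mu$, the characteristic roots satisfy $\zeta_1\zeta_2=\beta$ and $(1-\zeta_1)(1-\zeta_2)=h/\kappa$. Both have modulus at most $\rho$, and one has modulus at most $\sqrt\beta$. Hence
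$$(1-\rho)(1-\beta)/2\le h/\kappa,\qquad(1-\rho)^2\le h/\kappa .$$
The two cases give $1-\rho\le16/\kappa$ and $1-\rho\le9/(K\sqrt\kappa)$, respectively. Since $R_K\ge\rho$, the lower bound follows.

**Upper bounds in (b) and (c).** Let $h_s=1/(4K^2)$ and $h_c\in\{h_s,1/4\}$. On each side take $\sqrt\beta=1-\sqrt{h/\kappa}$, so that $\rho=\sqrt\beta\ge1/2$. Put $r=\beta_c^{1/4}$. Then $r>r_0$, because $\rho_c=r^2$ and
$$\rho_s^K<e^{-1/(2\sqrt\kappa)}\le\big(1-1/(2\sqrt\kappa)\big)^{1/2}\le r .$$

For a radius $\varrho\in(\sqrt\beta,1]$, put $\beta'=\beta/\varrho^2$. Then
$$\phi_\beta(\varrho z)=\phi_\beta(\varrho)+\varrho\,\phi_{\beta'}(z),\qquad0\le\phi_\beta(\varrho)\le(1-\sqrt\beta)^2=h/\kappa .$$
So $|\arg P(\varrho z)|$ is at most the angle subtended by $[0,h/\varrho]$ at $\phi_{\beta'}(z)$. Since $\beta'\varrho\ge1/4$, equation (12) gives
$$\cot|\arg P(\varrho e^{\pm2ia})|\ge\frac{2\tan a}{1-\beta'}\Big(\frac{\sin^2a}h-1\Big).$$

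Apply this on the circle $|z|^K=r$, with $(a,b)\in\mathcal A_K$.

- On the client side, $1-\beta'=\sqrt{h_c/\kappa}$. The bound is negative only if $\sin^2b<h_c$, and then $\tan b\le2\sqrt{h_c/3}$. So the cotangent exceeds $-3\sqrt\kappa$.
- On the server side, $Ka>\pi/2$ gives $\sin a\ge1/K$. Also $1-\beta'\le1-\beta_s\le1/(K\sqrt\kappa)$. So the cotangent is at least $6\sqrt\kappa$.

The sum is positive, so the circle misses $\Omega_K$. For $K=1$ there is no pair $(a,b)$ to check. Therefore $R_K\le r\le1-\frac12\sqrt{h_c/\kappa}$, and $N(R_K)\le4\sqrt{\kappa/h_c}$.

The two choices of $h_c$ give $8K\sqrt\kappa$ and $8\sqrt\kappa$. Gradient descent gives the remaining bound $\kappa$ in (b). ∎

**Proof of Proposition 4.10.** Rescale so that $L=1$, and put $\epsilon=(1-\beta)\sqrt{2/\eta}$. The map $\phi_\beta/\eta$ sends $|z|>1$ onto the exterior of an ellipse. By (11) and convexity, the filled ellipse lies in $\{y:(\operatorname{Im}y)^2\le\epsilon^2\operatorname{Re}y\}$.

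Choose a unit eigenvector $e$ of $H_{ss}$, with eigenvalue $\lambda$, such that $\delta=\|H_{cs}e\|^2>0$. Take $C$ so large that $\epsilon^3<\delta^2/(2n_c^2)$. In particular $\epsilon<1$.

Since $0<\eta\lambda<2(1+\beta)$, some $z_0$ on the unit circle has $\phi_\beta(z_0)/\eta=\lambda+it$ with $0<t\le\epsilon$. Consider the matrix
$$H_{cc}-H_{cs}\big(H_{ss}-(\lambda+it)I\big)^{-1}H_{sc}.$$
Its norm is at most $2/t$, and the imaginary part of its trace is at most $-\delta/t$. It therefore has an eigenvalue $y$ with
$$(\operatorname{Im}y)^2/|y|\ge\delta^2/(2n_c^2t)>\epsilon^2 .$$
Thus $y=\phi_\beta(w_0)/\eta$ for some $|w_0|>1$.

For heavy ball, $\chi(w,z)=w^{n_c}z^{n_s}\det(\eta H-\operatorname{diag}(\phi_\beta(w)I,\phi_\beta(z)I))$. By the Schur complement formula, $\chi(\cdot,z_0)$ vanishes at $w_0$ but not identically.

Choose $K$-th roots $z_K$ of $w_0$ that converge to $z_0$. The functions $\zeta\mapsto\chi(w_0e^\zeta,z_Ke^{\zeta/K})$ converge locally uniformly to $\chi(w_0e^\zeta,z_0)$. By Hurwitz's theorem, they have zeros $\zeta_K\to0$. So $S^K$ has eigenvalues $w_0e^{\zeta_K}\to w_0$. ∎

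## F Proof of Proposition 4.11 and Theorem 4.12

### F.1 General strongly convex losses

We use the strict bounded real lemma (see Gahinet and Apkarian, 1994). Suppose $\operatorname{spr}(\tilde{\mathsf A})<1$ and $|\mathsf C(zI-\tilde{\mathsf A})^{-1}\tilde{\mathsf B}|<1$ on the unit circle. Then there are a positive definite quadratic form $V$ and $\epsilon\in(0,1)$ such that
$$V(\tilde{\mathsf A}u+\tilde{\mathsf B}y)\le(1-\epsilon)V(u)-(\mathsf Cu)^2+y^2\quad\text{for all }u,y. \tag{13}$$

Substitute $g=\frac{L+\mu}2x+\frac{L-\mu}2y$ into an optimizer. The resulting state matrix is stable. The transfer function from $y$ to $x$ is $(1-P)/(1+P)$, whose modulus is below $1$ when $\theta<\pi/2$. So (13) holds on both sides, with a common $\epsilon$.

For a $\mu$-strongly convex $L$-smooth loss, the map $x\mapsto y$ is $1$-Lipschitz. Apply (13) to the difference of two runs, and sum over all coordinates on both sides of the cut. A visit to client $k$ then decreases
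$$\mathcal V=\sum_jV_c(\Delta u^{(j)})+V_s(\Delta v)$$
by at least $\epsilon\big(V_c(\Delta u^{(k)})+V_s(\Delta v)\big)$.

Each client enters its visit with the state it had at the start of the iteration. The same is true of the server at its first visit. So an iteration decreases $\mathcal V$ by at least $\epsilon\mathcal V$. Averaging cannot increase $\mathcal V$, by convexity. ∎

### F.2 Reshuffling

**Step 1: second moments.** Let $\bar u$ be the mean client state. Define
$$\Sigma=\frac1K\sum_k\mathbb E\,(u^{(k)}-\bar u)(u^{(k)}-\bar u)^\top,$$
and let $\Gamma$ be the second-moment matrix of $(\bar u,v)$.

Let $d_j$ be the deviation from $\bar u$ of the $j$-th client visited. Given the current state, $d_j$ has mean zero. Moreover,
$$\mathbb E\,d_id_j^\top=\frac{K\mathbf 1_{i=j}-1}{K-1}\,\Sigma .$$
So an iteration acts on $(\Sigma,\Gamma)$ by a linear map $\mathcal T_K$ that preserves the positive semidefinite order. Its dimension does not depend on $K$. Synchronization sets $\Sigma=0$ and keeps $\Gamma$, so it can only decrease later moments.

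Write $W_{ij}$ for the blocks of $W$. The diagonal blocks are the standalone optimizers on $H_{cc}$ and $H_{ss}$, so they have spectral radius at most $\rho$. With $v_*=(I-W_{22})^{-1}W_{21}\bar u$, the server state at visit $j$ is
$$v_j=v_*+W_{22}^j(v_0-v_*)+\xi_j,\qquad\xi_j=\sum_{i<j}W_{22}^{j-1-i}W_{21}d_i .$$
The new client deviation is $W_{11}d_j+W_{12}(v_j-\bar v)$, where bars denote averages over $j$. Put
$$Z(\Sigma)=\sum_{j\ge0}W_{22}^jW_{21}\Sigma W_{21}^\top(W_{22}^\top)^j .$$

The powers of $W_{22}$ decay geometrically. Hence $\mathbb E\,d_j\xi_j^\top$ and $\mathbb E\,\bar\xi\bar\xi^\top$ are $O(\|\Sigma\|/K)$. Likewise, $\mathbb E\,\xi_j\xi_j^\top$ equals $Z(\Sigma)$ up to $O(\|\Sigma\|/K)$ and a term that decays geometrically in $j$. Thus $\mathcal T_K$ converges, as $K\to\infty$, to the triangular map
$$\Sigma^+=\mathcal D\Sigma:=W_{11}\Sigma W_{11}^\top+W_{12}Z(\Sigma)W_{12}^\top,\qquad\Gamma^+=U\Gamma U^\top+\operatorname{diag}(0,Z(\Sigma)),$$
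where $U(\bar u,v)=(W_{11}\bar u+W_{12}v_*,\,v_*)$.

Because $G$ has a pole at $1$, the server gradient vanishes at $v_*$. So $U$ runs the client optimizer on $H_{cc}-H_{cs}H_{ss}^{-1}H_{sc}$. This matrix has spectrum in $[\mu,L]$, and hence $\operatorname{spr}(U)\le\rho$. By continuity of the spectral radius, it remains to study $\mathcal D$.

**Step 2: the variance loop.** Expand $\lambda G/(1+\lambda G)=\sum_{j\ge1}\tau_j(\lambda)z^{-j}$, and set
$$\nu_r(\lambda)=\sum_jr^{-2j}\tau_j(\lambda)^2 .$$
For $\Sigma\succeq0$, let $X_t$ and $Y_t$ be the weight covariances determined by $\mathcal D^t\Sigma$ and $Z(\mathcal D^t\Sigma)$. Put $M_j=\tau_j(H_{cc})H_{cc}^{-1}H_{cs}$ and $M_j'=\tau_j(H_{ss})H_{ss}^{-1}H_{sc}$. Unrolling the recursions gives
$$X_t=X_t^0+\sum_{j=1}^tM_jY_{t-j}M_j^\top,\qquad Y_t=\sum_{j\ge1}M_j'X_tM_j'^\top. \tag{14}$$
Here $X_t^0$ is the weight covariance of $W_{11}^t\Sigma(W_{11}^\top)^t$.

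Suppose $\rho<r\le1$ and $\nu:=\max_{\lambda\in[\mu,L]}\nu_r(\lambda)<1$. We have $H_{sc}H_{cc}^{-1}H_{cs}\preceq H_{ss}$, and the same holds with $c$ and $s$ exchanged. So (14) gives
$$\operatorname{tr}(H_{ss}Y_t)\le\nu\operatorname{tr}(H_{cc}X_t),\qquad\sum_{t\le T}r^{-2t}\operatorname{tr}(H_{cc}X_t)\le O(1)+\nu\sum_{t<T}r^{-2t}\operatorname{tr}(H_{ss}Y_t).$$
Thus $\sum_tr^{-2t}Y_t$ converges. The second term in the definition of $\mathcal D$ is a linear function of $Y_t$, and $\operatorname{spr}(W_{11})<r$. It follows that $r^{-2t}\mathcal D^t\Sigma\to0$. Hence $\operatorname{spr}(\mathcal D)<r^2$, and $\operatorname{spr}(\mathcal T_K)<r^2$ for large $K$.

**Step 3: Nesterov's method.** For a stable function $(b_1z+b_0)/(z^2+a_1z+a_0)$, the Yule–Walker equations give the sum of its squared coefficients as
$$\frac{(b_1^2+b_0^2)(1+a_0)-2b_0b_1a_1}{(1-a_0)(1+a_0+a_1)(1+a_0-a_1)}. \tag{15}$$
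Put $\delta=\kappa^{-1/2}$ and $h=\eta\lambda\in[\delta^2/4,1/4]$. For Nesterov's method,
$$b_1=(1+\beta)h,\quad b_0=-\beta h,\quad a_1=-(1+\beta)(1-h),\quad a_0=\beta(1-h).$$
Therefore
$$\nu_1(\lambda)=\frac{h^2\,[1+\beta+\beta(1+2\beta)h]}{(\delta+\beta h)\cdot h\cdot[2+2\beta-(1+2\beta)h]}\le\frac{1+3h/2}{2-3h/2}\le\frac{11}{13}.$$

To compute $\nu_r$ at $r=1-c\delta$, divide $a_1,b_1$ by $r$ and $a_0,b_0$ by $r^2$. The numerator and the first and third denominator factors of (15) change by a relative amount $O(c)$. The middle factor becomes
$$r^{-2}\big[h-c\delta(\delta+(1+\beta)h)+c^2\delta^2\big]=h(1+O(c)),$$
because $\delta^2\le4h$. All implied constants are absolute.

For a small absolute $c$, the three factors stay positive, so $\rho<r$ by the Jury criterion. Also $\max_\lambda\nu_r(\lambda)<1$. Step 2 now proves (a).

**Step 4: heavy ball.** Take $\lambda=(L+\mu)/2$, $\gamma=(\kappa-1)/(\kappa+1)$ and
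$$H=\lambda\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}.$$
By (15),
$$\nu_1(\lambda)=\frac{(1+\beta)\eta\lambda}{(1-\beta)(2+2\beta-\eta\lambda)}\ge\frac{\eta L}{4(1-\beta)}\ge\frac32 .$$
Since $\gamma\ge15/17$, we have $\gamma^2\nu_1>1$. Equation (14) becomes
$$X_t=X_t^0+\gamma^4\nu_1\sum_{j=1}^t\tau_j^2X_{t-j}.$$
Its kernel is nonnegative and has total mass $(\gamma^2\nu_1)^2>1$. If $X_0>0$, the generating function of $X_t$ therefore has radius of convergence below $1$. So $\operatorname{spr}(\mathcal D)>1$, which proves (b). ∎
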